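# EXACT ASYMPTOTICS AND EFFICIENT SIMULATION FOR MISCLASSIFICATION PROBABILITIES IN SEQUENTIAL MULTIPLE TESTING WITH REGULARLY VARYING NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the misclassification probabilities of the intersection rule and the gap rule when the data are heavy-tailed. The local statistics are a fixed number of independent random walks driven by a common noise law. Its right tail $F_+$ is regularly varying with index $-p$, where $p>1$ and $p\neq 2$, and its left tail is either regularly varying with index at most $-p$ or lighter than every power. We find the exact asymptotics of both probabilities as the threshold $b$ grows. The intersection rule errs through one big jump. The gap rule errs through one jump, two jumps, or a single jump much larger than $b$, depending on the tails and on the ties among the drifts. For example, if $p>2$, the left tail is light, and at least three signals share the smallest signal drift, its error probability is asymptotic to a constant times $bF_+(b^2)$. A wrong exit is then polynomially rarer than a visit to the wrong region. We also give one importance sampling distribution with bounded relative error for both rules in all these regimes.

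## 1 INTRODUCTION

Error probabilities of sequential tests have guided the design of importance sampling algorithms since Siegmund (1976). Song and Fellouris (2016) took up this problem for two multiple testing procedures. The *intersection rule* (De and Baron 2012) waits until every local statistic is at least $b$ in absolute value. The *gap rule* (Song and Fellouris 2017) knows the number $m$ of signals and waits until $m$ statistics lead all the others by $b$. For independent log-likelihood ratios, under stability and symmetry conditions, they showed that both rules err with probability $e^{-b+o(b)}$, and they constructed logarithmically efficient estimators.

Song and Fellouris (2016) stress that a misclassification is a *wrong exit*, as opposed to an eventual visit to a rare set. So far this distinction has been invisible on the logarithmic scale. Song and Fellouris (2025, Theorem 3.1) proved that, for light-tailed random walks and under regularity conditions, the two events have the same exponential rate. We ask whether they can have different rates for these rules. A natural place to look is the case where the statistics are built for Gaussian data but the data are heavy-tailed.

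For regularly varying noise, under the assumptions of Section 2, we obtain the exact asymptotics of both misclassification probabilities and estimators with bounded relative error. For the gap rule the two rates can indeed differ. To see why, suppose that the noise has a right tail $F_+$ of index $-p<-2$ and a light left tail, and that there are $m\ge3$ signals of equal strength. If a null stream jumps to the top, the rule cannot err until one signal falls $b$ behind the others. This takes time of order $b^2$, so the jump must have size of order $b^2$ to last long enough. It must also arrive within time of order $b$, before the rule stops correctly. The error probability is therefore of order $bF_+(b^2)$. Without stopping, the jump may arrive much later, and the wrong region is visited with probability at least of order $b^2F_+(b^2)$.

Hitting probabilities of multidimensional regularly varying walks were analyzed by Hult et al. (2005) and simulated by Blanchet and Liu (2010), in settings governed by one big jump. Rhee, Blanchet, and Zwart (2019) and Chen et al. (2019) obtained asymptotics and bounded relative error for events caused by several jumps of order $b$ over a horizon of order $b$. Our treatment of that horizon follows their ideas, but in the example above its contribution is negligible. The closest precedent for the larger jump is Blanchet and Murthy (2015). They found that one very large job, combined with central limit fluctuations, can cause long delays in a half-loaded two-server queue, and they determined the order of the delay tail. The need for an early jump is familiar from busy periods (Zwart 2001). Our sampler mixes each increment with a conditioned one, as in Dupuis, Leder, and Wang (2007), with weights chosen to cover two scales and an unbounded horizon.

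Section 2 presents the model and the sampler. Sections 3 and 4 treat the intersection rule and the gap rule. Section 5 illustrates the results for homogeneous streams, and Section 6 discusses their scope. Two technical lemmas are proved in the Appendix.

## 2 PROBLEM FORMULATION

Fix $K\ge2$ and a subset of signals $A\subset[K]:=\{1,\dots,K\}$ of size $m$, where $1\le m\le K-1$. The other streams are called *null*. The statistic of stream $k$ is

$$\lambda^k(n):=\mu_kn+\sigma_kW^k(n),\qquad W^k(n):=\xi^k_1+\dots+\xi^k_n. \tag{1}$$

Here $\sigma_k>0$, and $\mu_k$ is positive for $k\in A$ and negative for $k\notin A$. Under $\mathsf P$, the increments $\xi^k_n$ are independent copies of a variable $\xi$ with law $F$ and mean zero. Gaussian log-likelihood ratios for a shift in the mean take the form (1) when the standardized observation errors have law $F$. We set

$$\mu_+:=\min_{k\in A}\mu_k,\qquad \mu_-:=\max_{j\notin A}\mu_j,\qquad \Delta:=\mu_+-\mu_- .$$

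Let $F_\pm(x):=\mathsf P(\pm\xi>x)$ and $H:=F_++F_-$. Throughout the paper we assume that

1. $F_+$ is regularly varying with index $-p$, where $p>1$ and $p\ne2$;
2. either $F_-$ is regularly varying with index $-q$, where $q\ge p$, or $F_-$ decays faster than every power, in which case we write $q=\infty$.

A heavier left tail is covered by changing all signs. When $p>2$ we normalize the variance of $\xi$ to one. Let $\kappa:=\min\{p,2\}$ and

$$u(b):=bF_+(b),\qquad v(b):=bF_-(b),\qquad h(b):=\begin{cases}b^2,&p>2,\\ 1/H(b),&p<2.\end{cases} \tag{2}$$

The argument is $b$ when it is omitted. The function $h$ is regularly varying with index $\kappa>1$, and it is the time that $W^k$ needs to fluctuate by $b$. When $q=\infty$, all upper bounds use $x^{-2p-1}$ in place of $F_-(x)$. The terms containing $v$ are then negligible and are to be dropped from the asymptotic formulas. Below, $b$ is large, and $c,C$ denote positive constants that depend only on the model.

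We use the following standard facts (Bingham, Goldie, and Teugels 1987; Whitt 2002). Potter's bounds state that if $f$ is regularly varying with index $a$ and $a'<a<a''$, then $c(y/x)^{a'}\le f(y)/f(x)\le C(y/x)^{a''}$ for all large $x\le y$. Karamata's theorem, or the finite variance when $p>2$, gives

$$H(x)+x^{-1}\mathsf E[|\xi|;|\xi|>x]+x^{-2}\mathsf E[\xi^2;|\xi|\le x]\le C/h(x). \tag{3}$$

If $p<q$, then in the Skorokhod $J_1$ topology

$$W^k(\lfloor h\,\cdot\rfloor)/b\ \Rightarrow\ Z. \tag{4}$$

For $p>2$, $Z$ is a standard Brownian motion. For $p<2$, it is the centered stable process with Lévy measure $px^{-p-1}dx$ on $(0,\infty)$. Even when $p=q$, the laws of $W^k(\lceil h\rceil)/b$ are tight, and each limit point is Gaussian or stable of index $p>1$, and so has full support. Hence

$$\liminf_{b\to\infty}\mathsf P\big(\pm W^k(\lceil h\rceil)\ge ab\big)>0\quad\text{for every real } a. \tag{5}$$

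**The sampler.** For $b\ge1$ define

$$\omega(x):=\big(1+|\log(x/b)|\big)^{-2}+\big(1+|\log(x/h)|\big)^{-2},\qquad \rho_n:=\frac{\omega(n+b)}{4(n+b)} . \tag{6}$$

Let $G$ be the following law. Choose an integer $l\ge0$ with probability proportional to $\omega(2^l)$, choose a fair sign, and draw $\xi$ conditionally on $\pm\xi>2^l$. If that event is null, draw $\xi$ from $F$. Under the importance distribution $\bar{\mathsf P}$, the increments are independent and $\xi^k_n$ has law $(1-\rho_n)F+\rho_nG$. With $g:=dG/dF$, the likelihood ratio of $\bar{\mathsf P}$ against $\mathsf P$ up to time $n$ is

$$\Lambda(n):=\prod_{t\le n}\prod_{k\in[K]}\big(1-\rho_t+\rho_t\,g(\xi^k_t)\big).$$

The triangle inequality gives

$$\omega(y)\le\big(1+|\log(y/x)|\big)^2\,\omega(x). \tag{7}$$

Since $\int_0^\infty\omega(x)\,dx/x=4$, it follows that $\sum_n\rho_n\le C$ and $\sum_l\omega(2^l)\le C$. Also $\rho_n\le1/2$, so $\Lambda(n)\ge c$ for all $n$.

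Let $(T_b,D_b)$ be the stopping time and the selected subset of either rule. By the law of large numbers, $T_b$ is finite under $\mathsf P$. It is also finite under $\bar{\mathsf P}$, because only finitely many increments are drawn from $G$. Thus $\bar\alpha(b):=\Lambda(T_b)^{-1}\mathbb I\{D_b\ne A\}$ is unbiased under $\bar{\mathsf P}$ for $\alpha(b):=\mathsf P(D_b\ne A)$, and

$$\bar{\mathsf E}[\bar\alpha^2(b)]=\mathsf E[\Lambda(T_b)^{-1};D_b\ne A]. \tag{8}$$

The estimator has *bounded relative error* if (8) is $O(\alpha^2(b))$ as $b\to\infty$. This is stronger than logarithmic efficiency.

**The limiting constants.** For a pair of nonnegative integers $\mathbf a=(a_+,a_-)$, a *configuration* is a list of $a_+$ positive and $a_-$ negative jumps $(k_l,t_l,x_l)$, each given by its stream, time and size. Its path is

$$y^k(t):=\mu_kt+\sigma_k\sum_l x_l\,\mathbb I\{k_l=k,\ t_l\le t\},\qquad t\ge0 .$$

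Give each $k_l$ counting measure and each $t_l$ Lebesgue measure on $(0,\infty)$. Give positive sizes the measure $px^{-p-1}dx$ and negative sizes the measure $q|x|^{-q-1}dx$. Let $\nu_{\mathbf a}$ be the product measure divided by $a_+!\,a_-!$. Let $\mathcal E_L$ be the set of configurations for which the rule, applied to $y$ with threshold 1, stops by time $L$ with a wrong decision. We write

$$C_{\mathbf a}:=\lim_{L\to\infty}\nu_{\mathbf a}(\mathcal E_L),$$

with a superscript indicating the rule.

**Patterns of jumps.** Let $n_0:=\lceil3b/\Delta\rceil$ and $n_i:=2^in_0$. Divide time into the blocks $I_0:=[1,n_0]$ and $I_i:=(n_{i-1},n_i]$, $i\ge1$. Fix $c_0>0$ so small that, for all large $b$, all $k$, all $i\ge0$ and all $n\in I_i$,

$$c_0\sigma_kn_0\le \frac b2,\qquad c_0\sigma_kn_i\le\min\Big\{b+|\mu_k|n,\ \frac{b+\Delta n}2,\ \frac{\Delta n_i}3\Big\}. \tag{9}$$

Set $M:=8p/(\kappa-1)$ and $\epsilon:=c_0/(4M)$, and fix $0<\eta<\min\{1,p-1,|p-2|\}$. Define

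$$R(n,x):=\Big\{\max_{k}\max_{l\le n}\Big|\sum_{t\le l}\xi^k_t\,\mathbb I\{|\xi^k_t|\le\epsilon x\}\Big|\ge c_0x\Big\},\qquad \mathcal R:=\bigcup_{i\ge0}R(n_i,n_i).$$

By Lemma 5 in the Appendix,

$$\mathsf P(R(n,x))\le C\big(n/h(x)\big)^M,\qquad \mathsf P(\mathcal R)\le C\sum_i n_i^{-M(\kappa-1)/2}=O(b^{-4p}). \tag{10}$$

Outside $R(n,x)$, a large deviation requires a jump of the same sign. Precisely, for $l\le n$,

$$\pm W^k(l)\ge c_0x\quad\Longrightarrow\quad \pm\xi^k_t>\epsilon x\ \text{ for some } t\le l. \tag{11}$$

A *pattern at scale* $n_i$ is a list of at most four triples $(\pm,t,x)$ with $t,x\in\{n_0,n_i\}$. It *occurs by time* $T$ if its triples can be assigned distinct increments $\xi^k_n$ with $n\le\min\{t,T\}$ and $\pm\xi^k_n>\epsilon x$. Its *cost* $\chi$ is the product of $tF_\pm(x)$ over its triples. The number of patterns at each scale is bounded by an absolute constant.

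**Lemma 1** Let $T$ be a finite stopping time, and let $B$ be the event that a given pattern at scale $n_i$, with cost $\chi$, occurs by time $T$. Then

$$\mathsf P(B)\le C\chi,\qquad \mathsf P\big(B\cap R(n_i,n_0)\big)\le C\chi\,(n_i/h)^M,$$

and $\Lambda(T)^{-1}\le C\chi\,\omega(n_i)^{-8}$ almost surely on $B$.

*Proof.* The first inequality is a union bound over the assignments. For the second, fix an assignment. Its increments exceed $\epsilon n_0$ in absolute value, so they can be deleted from the sums that define $R(n_i,n_0)$. The resulting event is independent of them, and Lemma 5 bounds its probability by $C(n_i/h)^M$.

For the last claim, let $\xi^k_n$ be assigned to $(\pm,t,x)$. By (7), $\rho_n\ge c\,\omega(t)/t$. The component of $G$ with $\epsilon x/2<2^l\le\epsilon x$ gives $g(\xi^k_n)\ge c\,\omega(x)/F_\pm(x)$. Since $\omega(n_0)\ge c$ and $\omega\le2$, the corresponding factor of $\Lambda(T)$ is at least $c\,\omega(n_i)^2/(tF_\pm(x))$. The product of the unassigned factors is at least $c$. □

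Finally, fix $0<\delta<\min\{3\epsilon/\Delta,\ 1/(2\max_k\sigma_k)\}$, so that $\delta b\le\epsilon n_0$. Given $L>0$, let $N=(N_+,N_-)$ count the increments up to time $Lb$ that lie above $\delta b$ and below $-\delta b$, respectively. For fixed $L$, a union bound gives

$$\mathsf P(N_+\ge a_+,\ N_-\ge a_-)=O(u^{a_+}v^{a_-}). \tag{12}$$

## 3 INTERSECTION RULE

The intersection rule is

$$\widetilde T_b:=\inf\{n\ge1:\min_k|\lambda^k(n)|\ge b\},\qquad \widetilde D_b:=\{k:\lambda^k(\widetilde T_b)>0\}.$$

We denote its misclassification probability by $\alpha_{int}(b)$ and the estimator of Section 2 by $\widetilde\alpha(b)$.

**Lemma 2** We have $\bar{\mathsf E}[\widetilde\alpha^2(b)]\le C(u+v)^2$. Moreover, for each $L\ge1$,

$$\mathsf P(\widetilde D_b\ne A,\ \widetilde T_b>Lb)\le\big(CL^{-\eta}+o(1)\big)(u+v).$$

*Proof.* If the rule errs at a time $n\in I_i$, then $\sigma_k|W^k(n)|\ge b+|\mu_k|n$ for some $k$. By (9) and (11), outside $\mathcal R$ a pattern with the single triple $(\pm,n_i,n_i)$ occurs by time $\widetilde T_b$. By Potter's bounds its cost is at most $C2^{-\eta i}(u+v)$. Summing over the blocks with $n_i>Lb$ and using (10) gives the second claim. Since $1/\omega(n_i)\le C(1+i)^2$, Lemma 1 and (8) give

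$$\bar{\mathsf E}[\widetilde\alpha^2(b)]\le C\,\mathsf P(\mathcal R)+C(u+v)^2\sum_i4^{-\eta i}(1+i)^{16},$$

which proves the first. □

**Theorem 1** Under assumptions 1 and 2, $\widetilde\alpha(b)$ has bounded relative error, and

$$\alpha_{int}(b)\sim C^{int}_{1,0}\,u(b)+C^{int}_{0,1}\,v(b).$$

With $t^*:=\max_k1/|\mu_k|$ and $t^*_j:=\max_{k\ne j}1/|\mu_k|$,

$$C^{int}_{1,0}=\sum_{j\notin A}\int_0^{t^*}\Big(\frac{\sigma_j}{1+|\mu_j|\max\{t,t^*_j\}}\Big)^p dt. \tag{13}$$

For $q<\infty$, $C^{int}_{0,1}$ is the same expression with $j\in A$ and exponent $q$.

*Proof.* As in the previous proof, outside $\mathcal R$ an error by time $Lb$ requires $N\ne(0,0)$. By (12), two or more jumps have probability $o(u+v)$. A configuration in $\mathcal E_L$ with one jump has $t_1\le L$ and $|x_1|>\delta$. So Lemma 6 in the Appendix gives, for almost every $L$,

$$\mathsf P(\widetilde D_b\ne A,\ \widetilde T_b\le Lb)=\nu_{1,0}(\mathcal E_L)\,u+\nu_{0,1}(\mathcal E_L)\,v+o(u+v).$$

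A single positive jump $(j,t,x)$ causes an error only if $j\notin A$ and $t\le t^*$. The first opportunity for an error is then at time $\max\{t,t^*_j\}$, after which $y^j$ decreases. Hence an error occurs exactly when $\sigma_jx\ge1+|\mu_j|\max\{t,t^*_j\}$. This gives (13), and negative jumps are symmetric. Letting $L\to\infty$ and applying Lemma 2 proves the asymptotics and the bound on the relative error. □

## 4 GAP RULE

Let $\lambda^{(1)}(n)\ge\dots\ge\lambda^{(K)}(n)$ be the ordered statistics. The gap rule stops at

$$\widehat T_b:=\inf\{n\ge1:\lambda^{(m)}(n)-\lambda^{(m+1)}(n)\ge b\}$$

and selects the set $\widehat D_b$ of the $m$ leading streams. We denote its misclassification probability by $\alpha_{gap}(b)$ and the estimator of Section 2 by $\widehat\alpha(b)$.

The answer depends on the ties at the boundary between signals and nulls. Let $A_\pm:=\{k:\mu_k=\mu_\pm\}$ and $r_\pm:=|A_\pm|$. We will show that $\alpha_{gap}(b)$ is of order

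$$\psi:=u^{r_+}+v^{r_-}+uv+bH(h). \tag{14}$$

The last term is regularly varying with index $1-\kappa p$. Since $p>1$ and $p\ne2$,

$$2(p-1)<\kappa p-1<3(p-1). \tag{15}$$

Thus, within time of order $b$, one positive jump of order $h$ is less likely than two of order $b$, but more likely than three.

The next lemma is deterministic. It applies both to the statistics (1) and, with $b=1$, to the paths of configurations.

**Lemma 3** Let $n\ge0$ and $y^k=\mu_kn+Y^k$, $k\in[K]$. Suppose that $\min_{k\in D}y^k-\max_{k\notin D}y^k\ge b$ for a set $D\ne A$ of size $m$. Then one of the following holds:

- *(up)* $Y^k\ge b/2$ for $r_+$ streams, at least one of which is null;
- *(down)* $Y^k\le-b/2$ for $r_-$ streams, at least one of which is a signal;
- *(pair)* $Y^j\ge b/2$ for a null stream $j$, and $Y^k\le-b/2$ for a signal $k$.

Moreover, the streams can be chosen so that one of them has $|Y^k|\ge(b+\Delta n)/2$.

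*Proof.* Choose $\ell$ such that $y^k\ge\ell+b/2$ on $D$ and $y^k\le\ell-b/2$ off $D$. Take $j\in D\setminus A$ and $k\in A\setminus D$.

Suppose that $\ell\ge\mu_+n$. Only $m-r_+$ streams have drift above $\mu_+$. So at least $r_+$ members of $D$, including $j$, have drift at most $\mu_+$. Each of them has $Y\ge b/2$, and $Y^j\ge\Delta n+b/2$. This is (up). Symmetrically, $\ell\le\mu_-n$ gives (down).

If $\mu_-n<\ell<\mu_+n$, then $Y^j\ge b/2$, $Y^k\le-b/2$ and $Y^j-Y^k\ge b+\Delta n$. This is (pair). □

We also use the fact that the rule has not stopped earlier, which is what distinguishes a wrong exit from a visit. If $\sigma_k|W^k(n_i)|\le\Delta n_i/3$ for all $k$, then at time $n_i$ the signals lead the nulls by at least $\Delta n_i/3\ge b$. Hence, by (9) and (11), outside $\mathcal R$,

$$\widehat T_b>n_i\quad\Longrightarrow\quad|\xi^k_n|>\epsilon n_i\ \text{ for some } k \text{ and some } n\le n_i. \tag{16}$$

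**Lemma 4** We have $\bar{\mathsf E}[\widehat\alpha^2(b)]\le C\psi^2$. Moreover, for each sufficiently large $L$,

$$\mathsf P\big(\widehat D_b\ne A,\ \widehat T_b\in(Lb,h/L]\cup(Lh,\infty)\big)\le\big(CL^{-\eta}+o(1)\big)\psi .$$

*Proof.* Write $s:=n_i$ and $w_i:=\max\{2^{-i},\min\{s/h,h/s\}\}$. On the event

$$B_i:=\{\widehat D_b\ne A,\ \widehat T_b\in I_i\}\setminus\mathcal R$$

we construct a pattern at scale $s$ that occurs by time $\widehat T_b$.

Apply Lemma 3 at time $\widehat T_b$. By (9) and (11), the stream with $|Y^k|\ge(b+\Delta\widehat T_b)/2$ supplies a triple $(\pm,s,s)$. If $s\le h$ and $R(s,n_0)$ does not occur, then each other stream listed in Lemma 3 supplies a triple $(\pm,s,n_0)$. In that case we include these triples, keeping only two if there are more.

If $i\ge1$, then (16) provides an increment larger than $\epsilon n_0$ in absolute value by time $n_0$. If this increment is already assigned to a triple, we shorten the time window of that triple to $n_0$, which multiplies the cost by $n_0/s$. Otherwise we add a triple $(\pm,n_0,n_0)$, which by (3) multiplies the cost by at most $Cb/h$. In both cases the factor is at most $Cb/\min\{s,h\}$. For $i=0$ this bound is of order one, and no change is needed.

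We now bound the resulting cost $\chi$ by Potter's bounds.

(a) If $s>h$, then $\chi\le C(b/h)\,sH(s)\le CbH(h)(h/s)^\eta$.

(b) If $s\le h$ and $R(s,n_0)$ occurs, then $\chi\le CbH(s)\le CbH(h)(h/s)^{p+1}$.

In the remaining cases, $s\le h$ and $R(s,n_0)$ does not occur.

(c) In case (pair), $\chi\le C\{u(s)v(b)+u(b)v(s)\}\le C2^{-\eta i}uv$.

(d) In case (up) with $r_+\le2$,

$$\chi\le CbF_+(s)\big(sF_+(b)\big)^{r_+-1}\le C2^{-\eta i}u^{r_+}.$$

Case (down) with $r_-\le2$ is symmetric.

(e) In case (up) with $r_+\ge3$, or (down) with $r_-\ge3$, we have $\chi\le CbH(b)^2s^2H(s)$. If $p>2$, this is at most $C2^{-\eta i}(bH(b))^3$, and $(bH(b))^3=o(bH(h))$ by (15). If $p<2$, then $H(b)=1/h$, and so $\chi\le CbH(h)(s/h)^\eta$.

Except in (b), we have $\chi\le C\psi w_i^\eta$. In (b), Lemma 1 provides the additional factor $(s/h)^M$, and $M\ge2p+2+2\eta$. Since $1/\omega(s)\le C(1+|\log w_i|)^2$, Lemma 1 gives in all cases

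$$\mathsf P(B_i)\le C\psi w_i^\eta,\qquad \mathsf E[\Lambda(\widehat T_b)^{-1};B_i]\le C\psi^2w_i^{2\eta}\omega(s)^{-8}\le C\psi^2w_i^\eta .$$

The sum of $w_i^\eta$ over all $i$ is at most $C$. Over the blocks that meet $(Lb,h/L]\cup(Lh,\infty)$, it is at most $CL^{-\eta}$. Finally, $\mathsf P(\mathcal R)=o(\psi^2)$ by (10), and $\Lambda^{-1}\le C$. Both claims follow. □

To state the main result, let $\mathcal S$ be the set consisting of

- $(r_+,0)$, if $r_+\le2$;
- $(0,r_-)$, if $r_-\le2$ and $q<\infty$;
- $(1,1)$, if $r_+\ge2$, $r_-\ge2$ and $q<\infty$.

When $r_+\ge3$ and $p<q$, let $Z^k$, $k\in A_+$, be independent copies of the process in (4). Let $\tau$ be the first time at which one of the processes $\sigma_kZ^k$ lies at least 1 below all the others, and set

$$C_*:=\frac{\mathsf E[\tau^{-p}]}{\Delta}\sum_{j\notin A}\Big(\frac{\sigma_j}{\mu_+-\mu_j}\Big)^p. \tag{17}$$

In all other cases set $C_*:=0$.

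**Theorem 2** Under assumptions 1 and 2, as $b\to\infty$,

$$\alpha_{gap}(b)\ \sim\ \sum_{\mathbf a\in\mathcal S}C^{gap}_{\mathbf a}\,u(b)^{a_+}v(b)^{a_-}+C_*\,bF_+(h(b)). \tag{18}$$

The constants $C^{gap}_{\mathbf a}$, $\mathbf a\in\mathcal S$, and the constant in (17) are positive and finite. The probability $\alpha_{gap}(b)$ is of exact order $\psi$, and $\widehat\alpha(b)$ has bounded relative error.

*Proof.* We first check that every term of (14) without a counterpart in (18) is $o(\psi)$. By (15), this holds for $u^{r_+}$ when $r_+\ge3$, and for $v^{r_-}$ when $r_-\ge3$. It holds for $uv$ when $r_+=1$ or $r_-=1$. Again by (15), it holds for $bH(h)$ when $r_+\le2$ or $p=q$; otherwise $H\sim F_+$. Once the constants are known to be positive and finite, the right side of (18) is therefore of order $\psi$. The claim on the relative error will then follow from (18) and Lemma 4.

*Step 1: errors by time $Lb$.* By (10), $\mathsf P(R(Lb,n_0))=o(\psi)$. Outside this event, Lemma 3 and (11) show that an error by time $Lb$ requires $N$ to dominate one of $(r_+,0)$, $(0,r_-)$ and $(1,1)$ coordinatewise. By (12), such values of $N$ outside $\mathcal S$ have total probability $o(\psi)$.

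Let $\mathbf a\in\mathcal S$. For a configuration in $\mathcal E_L$, the only possible case of Lemma 3 uses all its jumps, in distinct streams. Hence all of them occur by the stopping time, and $|x_l|>\delta$ for every $l$. Lemma 6 gives, for almost every $L$,

$$\mathsf P(\widehat D_b\ne A,\ \widehat T_b\le Lb)=\sum_{\mathbf a\in\mathcal S}\nu_{\mathbf a}(\mathcal E_L)\,u^{a_+}v^{a_-}+o(\psi). \tag{19}$$

Such a configuration has $\min_lt_l\le1/\Delta$, since otherwise the rule stops correctly. By Lemma 3 it also has $\max_l|x_l|\ge c(1+\max_lt_l)$. There are at most two jumps, so

$$C^{gap}_{\mathbf a}\le C\int_0^\infty(1+t)^{-p}dt<\infty .$$

For positivity, fix a large $L$, a null stream $j$ and some $k\in A_+$. We use sufficiently large jumps at times before $1/\Delta$. For $\mathbf a=(r_+,0)$, send $j$ and the members of $A_+\setminus\{k\}$ up. For $\mathbf a=(1,1)$, send $j$ up and $k$ down. In either case no correct stop is possible by time $L$, and at time $L$ the set $(A\cup\{j\})\setminus\{k\}$ leads by at least 1. These configurations lie in $\mathcal E_L$ and have positive measure. The case $(0,r_-)$ is symmetric.

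*Step 2: a late stop requires an early jump of order $h$.* Let

$$E_L:=\{\widehat D_b\ne A,\ h/L<\widehat T_b\le Lh\}.$$

Let $n'$ and $n''$ be the largest of the $n_i$ not exceeding $\sqrt{bh}$ and $h/L$, respectively. On $E_L\setminus\mathcal R$, for each $x\in\{n_0,n',n''\}$, (16) gives an increment larger than $\epsilon x$ in absolute value by time $x$.

Suppose that the increment for $n''$ occurs after $n_0$. Either it occurs in $(n_0,n']$, or it occurs in $(n',n'']$. In the latter case, the increment for $n'$ occurs in $[1,n_0]$ or in $(n_0,n']$. By independence over disjoint intervals, these three possibilities have total probability of order at most

$$bH(b)\cdot n'H(h)+bH(n')\cdot hH(h)+bH(b)\cdot n'H(n')\cdot hH(h).$$

This is $o(bH(h))$, because $hH(b)\le C$, while $n'/h$, $H(n')/H(b)$ and $n'H(n')$ tend to zero.

Set $\theta:=\min\{\epsilon/(2L),\ \Delta/(L\max_k\sigma_k)\}$. We have shown that, apart from an event of probability $o(\psi)$, $E_L$ requires an increment larger than $\theta h$ in absolute value by time $n_0$. In particular, $\mathsf P(E_L)=o(\psi)$ unless $r_+\ge3$ and $p<q$, which we assume in Steps 3 and 4. A negative increment of this size by time $n_0$ then has probability $o(\psi)$, and so do two positive ones. Therefore

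$$\mathsf P(E_L)=F_+(\theta h)\sum_{j\in[K]}\sum_{n\le n_0}\mathsf P(E_L\mid\xi^j_n>\theta h)+o(\psi). \tag{20}$$

*Step 3: the conditional probabilities in (20).* Fix $j$ and $t\in(0,3/\Delta)$ with $t\ne1/\Delta$. Let $n=\lceil tb\rceil$, and condition on $\xi^j_n>\theta h$. Then $\xi^j_n/h\Rightarrow X$, where $\mathsf P(X>x)=(\theta/x)^p$ for $x\ge\theta$. With this increment removed, the maxima of the $|W^k|$ are, in probability, $o(b)$ up to time $n_0$ and $O(b)$ up to time $Lh$. If $j\in A$ or $t>1/\Delta$, the rule therefore stops by time $n_0$ with probability tending to one.

Now let $j\notin A$ and $t<1/\Delta$. Set

$$z:=\frac{\sigma_j\xi^j_n}{(\mu_+-\mu_j)h},$$

so that stream $j$ returns to the level of $A_+$ at about time $zh$. Let $\Gamma(l)$ be the distance between the two smallest of the $\lambda^k(l)$, $k\in A_+$, and let $\tau_b:=\inf\{l:\Gamma(l)\ge b\}$. This time is independent of $z$.

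The first passage time of the limiting distance over a level is monotone in that level. It is thus almost surely continuous at almost every level, and by self-similarity at level 1. Hence (4) and the continuous mapping theorem give $\tau_b/h\Rightarrow\tau$.

Fix a small $\zeta>0$. The following hold outside an event whose probability vanishes as $b\to\infty$ and then $\zeta\to0$.

(i) The rule does not stop by time $\zeta h$, and $\tau_b>\zeta h$. Indeed, before time $n$ the gap is at most $\Delta tb+o(b)<b$. From $n$ to $\zeta h$, stream $j$ is on top, so any stop is an error. By Lemma 3 and $r_+\ge3$, an error requires $\sigma_k|W^k|\ge b/2$ for some $k\ne j$. The event $\tau_b\le\zeta h$ requires the same. By (4), the probability of such a deviation by time $\zeta h$ vanishes in the stated limit.

(ii) For $\zeta h\le l\le Lh$, the streams of $A\setminus A_+$ lie above those of $A_+$, and the null streams other than $j$ lie below them. Stream $j$ lies above those of $A_+$ if $l\le(z-\zeta)h$, and below them if $l\ge(z+\zeta)h$. This holds because $b=o(h)$.

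(iii) $|\tau_b/h-z|>\zeta$. This holds because $X$ has a density.

By (ii), for $\zeta h\le l\le\min\{z-\zeta,L\}h$, stream $j$ is among the top $m$, and the two lowest members of $A_+$ have ranks $m$ and $m+1$. The gap is then $\Gamma(l)$. So if $\tau_b\le\min\{z-\zeta,L\}h$, the rule stops at $\tau_b$ and errs.

Conversely, suppose that the rule errs at a time $l\in[\zeta h,Lh]$. By (ii), $l<(z+\zeta)h$, and the selected set consists of $j$ and all signals except the lowest member of $A_+$. Hence $\Gamma(l)\ge b$ and $\tau_b\le l$.

In view of (iii), the event $E_L$ thus coincides with $\{1/L<\tau_b/h\le L,\ \tau_b/h<z\}$ when (i)–(iii) hold. If $1/L$ and $L$ are not atoms of $\tau$, we obtain

$$\mathsf P(E_L\mid\xi^j_n>\theta h)\to\theta^p\Big(\frac{\sigma_j}{\mu_+-\mu_j}\Big)^p\,\mathsf E[\tau^{-p};\,1/L<\tau\le L].$$

Here we used that $(\mu_+-\mu_j)\tau/\sigma_j\ge\theta$ when $\tau>1/L$. Bounded convergence in (20) now gives

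$$\mathsf P(E_L)=bF_+(h)\,\frac{\mathsf E[\tau^{-p};\,1/L<\tau\le L]}{\Delta}\sum_{j\notin A}\Big(\frac{\sigma_j}{\mu_+-\mu_j}\Big)^p+o(\psi). \tag{21}$$

*Step 4: the constant (17).* By self-similarity, $\tau$ is almost surely finite, so $\mathsf E[\tau^{-p}]>0$. If $\tau\le t$, then by time $t$ either some $\sigma_kZ^k$ has been at most $-1/2$, or at least two of them have been at least $1/2$. For Brownian motion, both probabilities vanish faster than every power of $t$ as $t\to0$. For the stable process the first one still does, since there are no negative jumps. The second is $O(t^2)$, because the supremum of $Z$ over $[0,1]$ has a tail of order $x^{-p}$ (Bertoin 1996, Chapter VIII). As $p<2$ in this case, $\mathsf E[\tau^{-p}]$ is always finite.

To conclude, add (19) and $\mathsf P(E_L)$, and bound the remaining stopping times by Lemma 4. Letting $b\to\infty$ and then $L\to\infty$ proves (18). □

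**Remark 1** Under $\bar{\mathsf P}$, a replication takes $O(h)$ steps in expectation for either rule. Indeed, from any state, the next $\lceil h\rceil$ steps contain no draw from $G$ with probability at least $c$. By (5), the fluctuations of the statistics over these steps then exceed $b$ in any prescribed directions with probability at least $c$. Choosing the directions according to the signs, or the ranks, that the drifts alone would produce forces a stop.

We can now compare a wrong exit with a visit. Let $\pi(b)$ be the probability that at some time, before or after $\widehat T_b$, a set $D\ne A$ of size $m$ leads all other streams by at least $b$.

**Corollary 1** Under assumptions 1 and 2, $\alpha_{gap}(b)=b^{-\gamma+o(1)}$, where

$$\gamma:=\min\{r_+(p-1),\ r_-(q-1),\ p+q-2,\ \kappa p-1\},$$

while $\pi(b)\ge c\,hF_+(h)=b^{-\kappa(p-1)+o(1)}$. In particular, $\alpha_{gap}(b)/\pi(b)$ tends to zero at least polynomially fast in each of the following cases:

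- $p<2$, $r_+\ge2$ and $r_-\ge2$;
- $2<p<q$, $r_+\ge3$ and $r_-\ge2$;
- $p>2$, $q=\infty$ and $r_+\ge3$, in which case the ratio is $O(1/b)$.

*Proof.* The value of $\gamma$ follows from Theorem 2 and (14). For the bound on $\pi(b)$, let $n=\lceil h\rceil$, $j\notin A$ and $k\in A_+$. Suppose that $\sigma_jW^j(n)\ge(\mu_+-\mu_j)n$ and $\sigma_kW^k(n)\le-b$. Suppose also that at time $n$ the walks of the other signals are nonnegative and those of the other nulls are nonpositive. Then $(A\cup\{j\})\setminus\{k\}$ leads by at least $b$.

These conditions are independent. The first has probability at least $c\,nF_+(n)$, by one large increment and the law of large numbers for the rest. By (5), each of the others has probability at least $c$. The three cases follow by comparing $\gamma$ with $\kappa(p-1)$, and the bound $O(1/b)$ follows from (18). □

## 5 THE HOMOGENEOUS CASE

Suppose that $\sigma_k=\sigma$ for all $k$, that all signals have drift $\mu_+$, and that all nulls have drift $\mu_-$. This includes the design of the simulation study in Song and Fellouris (2016), now with heavy-tailed noise. Let $3\le m\le K-3$. Then $\gamma=\min\{p+q-2,\ \kappa p-1\}$. Thus the exponent of the gap rule is at least twice the exponent $p-1$ of the intersection rule.

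For $q<\infty$, the only member of $\mathcal S$ is $(1,1)$, and its constant is explicit. First take $\Delta=\sigma=1$. Let a null stream jump up by $x$ at time $s$, and let a signal jump down by $y$ at time $t\ge s$. Up to a null set, the rule errs exactly when

$$s<1,\qquad t<1+x,\qquad \min\{x,y\}\ge1,\qquad x+y\ge1+t.$$

The first two conditions exclude an earlier correct stop. The last two produce a wrong gap at time $\max\{t,1\}$. The measure of this set is

$$\frac12+\frac1{p-1}+\frac{1-2^{1-q}}{q-1}.$$

Adding the case $t<s$, summing over the pairs of streams and restoring the units gives

$$C^{gap}_{1,1}=m(K-m)\,\frac{\sigma^{p+q}}{\Delta^2}\Big(1+\frac{2-2^{1-p}}{p-1}+\frac{2-2^{1-q}}{q-1}\Big).$$

For $p>2$, Theorem 2 becomes

$$\alpha_{gap}(b)\sim\begin{cases}C^{gap}_{1,1}\,b^2F_+(b)F_-(b),& q<p+1,\\[2pt] (K-m)\,\sigma^{3p}\Delta^{-p-1}\,\mathsf E[\tau_1^{-p}]\;bF_+(b^2),& q>p+1,\end{cases}$$

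and the two terms are added when $q=p+1$. Here $\tau_1$ is the first time at which one of $m$ independent standard Brownian motions lies at least 1 below all the others.

There is also a consequence for calibration. Increase the drifts of all signals but one, which appears to make the problem easier. Then $r_+=1$, and $\gamma$ drops to $p-1$. The misclassification probability therefore *increases*, by a factor of at least $b^{p-1+o(1)}$. Under our assumptions, a large threshold calibrated by simulation at the homogeneous configuration does not retain its error level when some signals are stronger.

## 6 DISCUSSION

The sampler depends only on $F$ and $b$. It needs the tail probabilities of $F$ and the ability to draw from its conditioned tails, but it does not need to know which term of (18) dominates. Our guarantees are asymptotic for fixed $K$ and fixed drifts. We have not optimized the constants or tested the estimator numerically.

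The case $p=2$ is not covered. There the second inequality in (15) becomes an equality, and the bounds of Lemma 4 no longer rule out the time scales between $b$ and $h$. It would also be useful to treat drifts that differ by order $b/h$, and streams that can jump together.

## A APPENDIX

The first lemma is a truncation bound in the style of Fuk and Nagaev (1971).

**Lemma 5** For all $n$ and all large $x$, $\mathsf P(R(n,x))\le C(n/h(x))^M$. The same bound holds if any fixed set of summands is deleted from the definition of $R(n,x)$.

*Proof.* Let $Y:=\xi\,\mathbb I\{|\xi|\le\epsilon x\}$. By (3), $|\mathsf EY|\le Cx/h(x)$ and $\mathsf{Var}\,Y\le Cx^2/h(x)$. The claim is trivial unless $n/h(x)$ is below a small constant, and then $n|\mathsf EY|\le c_0x/2$.

Consider independent centered summands bounded by $\beta$, with total variance at most $V$. Their partial sums reach $y>0$ with probability at most $(eV/(\beta y))^{y/\beta}$ (Freedman 1975). Apply this to both signs and each stream, with $\beta=2\epsilon x$, $y=c_0x/2$ and $V=Cnx^2/h(x)$. Since $y/\beta=M$, the bound follows. Deleting summands does not affect the argument. □

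The second lemma is a finite-horizon limit of the kind developed by Rhee, Blanchet, and Zwart (2019). Let $Q_L$ be the set of configurations with $t_l\le L$ and $|x_l|>\delta$ for every $l$.

**Lemma 6** Let $\mathbf a\ne(0,0)$, with $a_-=0$ if $q=\infty$. For either rule and almost every $L>0$,

$$\lim_{b\to\infty}\frac{\mathsf P(N=\mathbf a,\ T_b\le Lb,\ D_b\ne A)}{u^{a_+}v^{a_-}}=\nu_{\mathbf a}(\mathcal E_L\cap Q_L).$$

*Proof.* Since $bH(b)\to0$, the multinomial formula gives $\mathsf P(N=\mathbf a)\sim\nu_{\mathbf a}(Q_L)u^{a_+}v^{a_-}$. Given $N=\mathbf a$, list the large increments of each sign in random order, and divide their times and sizes by $b$. By regular variation, the resulting configuration converges in law to $\nu_{\mathbf a}$ normalized on $Q_L$.

The other increments are i.i.d. variables conditioned on an event whose probability tends to one. Their partial sums are therefore uniformly $o(b)$ in probability. Hence $\lambda(\lfloor b\,\cdot\rfloor)/b$ converges in law to the path $y$, in the $J_1$ topology on $[0,L]$.

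It remains to show that the indicator of an error by time $L$ is continuous at almost every such path. Each rule stops when $f(y(t))\ge1$, for a continuous, positively homogeneous function $f$, and its decision is locally constant on $\{f>0\}$. The function $t\mapsto f(y(t))$ has finitely many linear pieces. Call its limits at the finite endpoints of these pieces *critical values*. Continuity holds if 1 is not a critical value, $f(y(L))\ne1$, and there is no jump at $L$.

Multiplying all $t_l$ and $x_l$ by a common factor multiplies the critical values by that factor. So each ray contains only finitely many configurations with critical value 1, and these configurations form a null set. For every other configuration, $\{t:f(y(t))=1\}$ is finite. By Fubini's theorem, for almost every $L$ the remaining conditions also hold almost everywhere. □
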